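\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Stochastic Shortest Paths for Time-Varying Epidemic-Like Processes:\\
A Critical Dimension for the Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least expected cost of steering a density-dependent population process of size $n$ to the lattice state nearest an ideal trajectory.
The rates are smooth and time-varying, some of them can be adjusted independently within bounds, and the cost per unit time is bounded away from zero.
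The ideal trajectory is a reachable interior solution of the mean-field equations whose linearization is uniformly controllable with constant ranks.
Under irreducibility and properness conditions, we prove that the optimal cost converges to the mean-field optimal cost if and only if the number $k$ of directions not spanned by the controlled transitions is at most two.
A gap persists when $k=3$, and the cost diverges at least polynomially when $k\ge4$.
Under one further condition, which holds for instance when the uncontrolled rates are affine, we find the order of the excess cost, up to a vanishing error, for every shrinking tolerance around the target.
With only the infection rate controlled, the mean-field limit is valid for the SIS, SIRS and SEIRS models, whereas one more compartment makes the optimal cost of order $n^{17/105}$.
\end{abstract}

\section{Introduction}
Differential equations have been used to evaluate interventions against epidemics since Bernoulli~\cite{Bernoulli}.
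Their standard justification is the theorem of Kurtz~\cite[Chapter 11]{EK}, by which a large stochastic population follows its mean-field dynamical system over any bounded time interval.
The corresponding statement for optimal control is well understood over a fixed horizon, where rates of convergence are also known; see, e.g., \cite{GGL,Cecchin}.
There are results for long-run average costs under additional assumptions~\cite{BK}, and for the selection of equilibria by weakly controlled diffusions~\cite{ABB}.

Lu, Squillante and Wu~\cite{LSW} study the control of an epidemic-like process with time-varying infection and cure rates.
They formulate the finite-population problem as a stochastic shortest path problem~\cite{BT}, which terminates at the single most profitable state, and they compare its solution with the steering of the dynamical system toward an ideal trajectory.
Their limit theorem, stated for general density-dependent processes in~\cite{LSW,LSW2}, concerns a fixed horizon.
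It leaves open whether the shortest path problem itself has a mean-field limit.
In their one-dimensional model the process cannot pass the target without visiting it.
With more compartments or more groups it can, and the law of large numbers does not say how long a visit takes.

In this paper we answer this question for smooth time-varying rates, of which an arbitrary subset can be controlled independently.
We assume that the cost per unit time is bounded away from zero, that the ideal trajectory is an interior solution with a controllable linearization, and that the problem is irreducible and proper; see (A1)--(A3) below.
The answer depends on the number $k$ of directions that the controlled transitions do not span.
The optimal costs converge to the mean-field cost if and only if $k\le2$.
For $k\ge4$ they tend to infinity, although the dynamical system reaches the target at finite cost.
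Under a condition on the nonlinearity, we then show that the excess cost is of order $n^{\kappa-1}$, up to a vanishing error, where
\[
\kappa=\sum_{j}m_j\,\frac{j-1}{2j-1}
\]
and the $m_j$ are the rank increments of the Kalman controllability matrices.
More generally, under the same condition we determine exactly which tolerances around the target restore the mean-field limit.
The lower bounds hold for all history-dependent policies, and explicit policies attain them up to constant factors.

The threshold recalls P\'olya's theorem on recurrence~\cite{Polya}.
Here, however, the controller can confine the process in every direction, and can confine even the $k$ indirectly controlled directions more tightly than the Gaussian scale $n^{-1/2}$.
The exponent $\kappa$ measures how far this can be done in all directions at once.
The closest work that we know concerns random walks whose controller changes the variance or the step law~\cite{Alexander,GPZ,PPS}; our controller acts on those $k$ directions essentially through their drift.
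The qualitative problem of bringing a population of independent agents to a common state is studied in~\cite{CFO}.
Our proofs use the controllability function of Korobov~\cite{Korobov}, radial supermartingales in the manner of Lamperti~\cite{Lamperti}, and a mean-value argument modeled on local density bounds for Fokker--Planck equations~\cite{BKRS}.

Section~\ref{sec:model} defines the stochastic processes and their control problem.
Section~\ref{sec:limits} states the main results.
Section~\ref{sec:ds} analyzes the dynamics near the ideal trajectory, and Section~\ref{sec:examples} gives examples.
The lower and upper bounds are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Epidemic-Like Stochastic Processes}\label{sec:model}

\subsection{Mathematical Model}
Let $\Omega\subset\Reals^d$ be compact and convex with nonempty interior.
The process $X_n(t)$ takes values in $\Omega\cap n^{-1}\Ints^d$, and its coordinates are the fractions of the population in $d$ compartments.
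There are finitely many transitions $e$, with jump vectors $\ell_e\in\Ints^d$.
Transition $e$ takes $x$ to $x+\ell_e/n$ at rate
\[
n\,a_e(t)\,\beta_e(t,x).
\]
The functions $\beta_e\ge0$ are smooth, and they vanish at lattice states from which the jump would leave $\Omega$.
For the data of the model, \emph{smooth} means that the derivatives of each order, including order zero, are bounded uniformly in $t\ge0$.
No periodicity or stationarity is assumed.

Some transitions are \emph{controlled}.
For each of them the controller chooses $a_e(t)$ in a compact interval of $[0,\infty)$, independently of its other choices.
For the remaining transitions $a_e\equiv1$.
A \emph{policy} is any predictable, possibly randomized, choice of the action $a(t)=(a_e(t))$.
The mean-field dynamical system on $\Omega$ is
\begin{equation}\label{eq:ode}
\dot x=F(t,x,a):=\sum_e a_e\beta_e(t,x)\,\ell_e .
\end{equation}
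We use the law of large numbers in the following standard form, which follows from Gronwall's inequality and the exponential martingale inequality.
If $x(\cdot)$ solves \eqref{eq:ode} with the actions realized by the policy, then for $0<\delta\le1$
\begin{equation}\label{eq:lln}
\pr\Big(\sup_{t\le T}|X_n(t)-x(t)|>C_T\big(\delta+|X_n(0)-x(0)|\big)\Big)\le 2d\,e^{-c_Tn\delta^2}.
\end{equation}
The constants do not depend on the policy or on the choice of time origin.

\subsection{Optimal Control}
Fix an \emph{ideal trajectory} $x^*(t)$ and tolerances $\rho_n\to0$ with $\rho_n\ge1/(2n)$.
The problem terminates at
\[
\tau_n=\inf\{t\ge0:\ |X_n(t)-x^*(t)|_\infty\le\rho_n\}.
\]
For $\rho_n=1/(2n)$ this is the first visit to a lattice state nearest to $x^*(t)$, which is the target used in~\cite{LSW}.
The cost rate $g(t,x,a)$ is continuous and uniformly Lipschitz in $x$, with $0<g_0\le g\le g_1$.
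It may include time-varying action costs.

An epidemic can die out, after which the target may be inaccessible.
To keep such exponentially unlikely events from making every expected cost infinite, we let the controller abandon the task at a stopping time $\zeta$ for a price $b_n\in[n^d,\infty]$.
The choice $b_n=\infty$ removes this option.
The optimal cost is
\[
J_n=\inf\ \ex\Big[\int_0^{\tau_n\wedge\zeta}g(t,X_n(t),a(t))\,dt+b_n\one\{\zeta<\tau_n\}\Big].
\]
Its mean-field counterpart is
\[
J=\inf\Big\{\int_0^Tg(t,x(t),a(t))\,dt:\ x\text{ solves \eqref{eq:ode}},\ x(0)=x_0,\ x(T)=x^*(T)\Big\},
\]
where the infimum is over $T$ and measurable controls.
Throughout, the initial states are deterministic, $X_n(0)\to x_0\ne x^*(0)$, and $J<\infty$.

\section{Mean-Field Limits}\label{sec:limits}

\subsection{Assumptions}
Our first assumption says that the ideal trajectory can be followed and that the process is locally irreducible.
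\begin{itemize}
\item[(A1)] The trajectory $x^*$ solves \eqref{eq:ode} for a smooth control $a^*$.
Uniformly in $t$, the point $x^*(t)$ is interior to $\Omega$, each controlled $a_e^*(t)$ is interior to its interval, and every $\beta_e(t,x^*(t))$ is positive.
Every vector of $\Ints^d$ is a sum of jump vectors.
\end{itemize}
Let $L$ be the matrix whose columns are the controlled jump vectors.
Put
\[
A(t)=D_xF(t,x^*(t),a^*(t)),\qquad \cD=A(t)-\frac{d}{dt},\qquad \cK_j(t)=[L,\cD L,\dots,\cD^{j-1}L],
\]
and let $S_j(t)$ be the range of $\cK_j(t)$.
\begin{itemize}
\item[(A2)] There is $r$ with $S_r(t)=\Reals^d$.
For $j\le r$, the rank of $\cK_j(t)$ is constant and its nonzero singular values are bounded away from zero.
\end{itemize}
For constant $A$ this is Kalman's condition, and in general it is a uniform version of that of Silverman and Meadows~\cite{SM}.
Take $r$ minimal, let $S_0=\{0\}$, and define
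\[
m_j=\dim S_j-\dim S_{j-1},\qquad k=d-\operatorname{rank}L=m_2+\dots+m_r .
\]
The spaces $S_j$ stop growing as soon as two consecutive ones agree, so $m_j\ge1$ for $j\le r$ and $r\le k+1$.
The third assumption makes the shortest path problem proper.
\begin{itemize}
\item[(A3)] Either $b_n$ is bounded by a power of $n$, or \eqref{eq:ode} can be steered onto $x^*$ from every time and every state of $\Omega$ within a uniformly bounded time.
\end{itemize}

\subsection{Controlled Stochastic Processes}
Our first main result decides when the shortest path problem has its mean-field limit.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) hold and that $\rho_n=1/(2n)$.
Then $J_n\to J$ if and only if $k\le2$.
More precisely:
\begin{enumerate}
\item If $k\le2$, then $J_n\to J$.
\item If $k=3$ and $r=2$, then $J<\liminf_nJ_n\le\limsup_nJ_n<\infty$.
\item In every other case $J_n\ge c\,n^{\kappa_0-1}$ for some $c>0$ and all large $n$, where
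$\kappa_0=\frac13m_2+\frac25(k-m_2)\ge\frac{16}{15}$.
\end{enumerate}
\end{theorem}

For the exact order we use a condition on the nonlinearity.
\begin{itemize}
\item[(N)] For $x$ within a fixed distance of $x^*(t)$, the vector
$F(t,x,a^*)-F(t,x^*,a^*)-A(t)(x-x^*)$ lies in $S_3(t)$.
\end{itemize}
This condition is automatic if $r\le3$.
It also holds whenever the uncontrolled rates are affine in $x$, since the vector then lies in $S_1$.
Define
\begin{equation}\label{eq:Lambda}
t_j=n^{-1/(2j-1)},\qquad
\Lambda(s)=s\prod_{j=2}^r\max\Big\{1,\frac{t_j}{s}\Big\}^{m_j/2},\qquad
\Lambda_n=\Lambda\big(\min\{n\rho_n^2,t_r\}\big).
\end{equation}

\begin{theorem}\label{thm:order}
Suppose that (A1)--(A3) and (N) hold.
There are constants $c,C>0$ such that, for every sequence $\rho_n\to0$ with $\rho_n\ge1/(2n)$,
\begin{equation}\label{eq:main}
J+c\,\Lambda_n-o(1)\ \le\ J_n\ \le\ J+C\,\Lambda_n+o(1).
\end{equation}
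In particular, $J_n\to J$ if and only if $\Lambda_n\to0$.
For $\rho_n=1/(2n)$, the quantity $\Lambda_n$ is a constant multiple of $n^{\kappa-1}$, where $\kappa=\sum_{j=2}^rm_j(j-1)/(2j-1)$.

If (N) fails, the lower bound in \eqref{eq:main} still holds when $\Lambda_n$ is computed with $r$ replaced by $3$ and $m_3$ replaced by $k-m_2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\le2$, then $r\le3$, so (N) holds, and $\kappa\le\frac13+\frac25<1$.
If $k=3$ and $r=2$, then (N) holds and $\kappa=1$.
In the remaining cases $\kappa_0\ge\frac43$ for $k\ge4$, and $\kappa_0\ge\frac23+\frac25$ for $k=3$.
The lower bound of Theorem~\ref{thm:order} applies with exponent $\kappa\ge\kappa_0$ if (N) holds, and with exponent $\kappa_0$ otherwise.
\end{proof}

The formula has a simple informal explanation.
In time $t$, bounded controls move a direction of $S_j/S_{j-1}$ by order $t^j$, while the noise moves it by order $\sqrt{t/n}$.
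These are equal at $t=t_j$, so the noise of the last $t_j$ time units cannot be corrected in that direction.
It spreads the process over $\sqrt{nt_j}=n^{(j-1)/(2j-1)}$ lattice sites.
The target should therefore be occupied for a fraction $n^{-\kappa}$ of the time, in visits of length $1/n$.
The proof shows that no adaptive policy does better, and that the $r$ different precisions can be attained together.

\section{Epidemic-Like Dynamical Systems}\label{sec:ds}
From now on $n$ is large, and $c,C$ denote positive constants that may change from line to line.
They never depend on $n$, the tolerance, the policy or the starting time.

\subsection{Mathematical Analysis}
We use coordinates $\xi=(\xi_1,\dots,\xi_r)$ with $\xi_j\in\Reals^{m_j}$.
Symbols such as $\xi_{\ge j}$ denote groups of blocks, and $E$ is the inclusion of the first block.
Write $\|\xi\|_p=\max_{i\le p}|\xi_i|^{1/i}$.

\begin{lemma}\label{lem:coords}
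There is a smooth matrix $P(t)$ with smooth inverse such that, in the coordinates $\xi=P(t)(x-x^*(t))$, equation \eqref{eq:ode} reads $\dot\xi=f(t,\xi)+Eu$.
Here $f$ does not depend on the action and $|f|\le C|\xi|$.
For some $\delta_0,u_0>0$, the following hold when $|\xi|\le\delta_0$.
\begin{enumerate}
\item[(a)] The input $u$ is bounded and vanishes for $a=a^*$. Every $u$ with $|u|\le u_0$ is produced by an action.
\item[(b)] We have $f_i=A_i(t)\xi_{i-1}+O(|\xi_{\ge i}|+|\xi|^2)$, with no first term for $i=1$.
The matrices $A_i$ are smooth, and the products $A_i\cdots A_2$ have uniformly bounded right inverses.
Under (N) the term $|\xi|^2$ is absent for $i\ge4$.
\item[(c)] For every action,
$\sum_ea_e\beta_e(t,x)\,(P\ell_e)_{\ge2}(P\ell_e)_{\ge2}^{\top}=I+O(|\xi|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1), the matrix $\Sigma(t)=\sum_ea_e^*\beta_e(t,x^*)\ell_e\ell_e^\top$ is uniformly positive definite.
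Let $\Pi_j(t)$ be the orthogonal projection onto $\Sigma^{-1/2}S_j\ominus\Sigma^{-1/2}S_{j-1}$.
These projections are smooth by (A2).
Transport an orthonormal basis adapted to the $\Pi_j(0)$ by the equation $\dot{\mathsf O}=(\sum_j\dot\Pi_j\Pi_j)\mathsf O$.
This gives a smooth orthogonal matrix $\mathsf O(t)$ adapted to the $\Pi_j(t)$; see \cite[Section II.4.2]{Kato}.
Set $P=\mathsf O^\top\Sigma^{-1/2}$.
Then $P\Sigma P^\top=I$ and $PS_j=\{\xi_{>j}=0\}$.

Define
\[
f=\dot PP^{-1}\xi+P\,[F(t,x,a^*)-F(t,x^*,a^*)],\qquad
Eu=P\sum_e(a_e-a_e^*)\beta_e(t,x)\ell_e .
\]
Part (a) follows from (A1), and the action can be chosen continuously by using a pseudoinverse of $L$.
The controlled transitions satisfy $(P\ell_e)_{\ge2}=0$, which gives (c).

The linear part of $f$ is $\tilde A=(\dot P+PA)P^{-1}$, and $P\cD v=(\tilde A-d/dt)Pv$ for every vector function $v$.
Since $\cD$ maps smooth sections of $S_j$ to sections of $S_{j+1}$, the blocks of $\tilde A$ below the subdiagonal vanish.
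Call the subdiagonal blocks $A_i$.
The $i$th block row of $P\cK_i$ is then $[0,\dots,0,A_i\cdots A_2(PL)_1]$, and (A2) gives the bounded right inverses.
The nonlinear part of $f$ is $O(|\xi|^2)$, and under (N) it lies in the first three blocks.
\end{proof}

Part (b) implies that, for $|\xi|\le\delta_0$ and $1\le p<r$,
\begin{equation}\label{eq:drift}
|f_{>p}|\le C\big(\|\xi\|_p^{\,p}+|\xi_{>p}|\big).
\end{equation}
This holds for all such $p$ under (N), and for $p\le2$ in any case.

We also write $\xi(t)=P(t)(X_n(t)-x^*(t))$ for the stochastic process.
For a function $\varphi(t,\xi)$ let $\Delta_e\varphi=\varphi(t,\xi+P\ell_e/n)-\varphi(t,\xi)$.
The space-time generator and its quadratic form are
\begin{align*}
\cL\varphi&=\partial_t\varphi+(f+Eu)\cdot\nabla\varphi
+n\sum_ea_e\beta_e\Big(\Delta_e\varphi-\frac{P\ell_e}{n}\cdot\nabla\varphi\Big),\\
\Gamma(\varphi,\tilde\varphi)&=n\sum_ea_e\beta_e\,\Delta_e\varphi\,\Delta_e\tilde\varphi .
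\end{align*}
Thus $\cL(\varphi\tilde\varphi)=\varphi\cL\tilde\varphi+\tilde\varphi\cL\varphi+\Gamma(\varphi,\tilde\varphi)$.
For vector-valued $\varphi$, Taylor's formula gives
\begin{equation}\label{eq:chain}
\cL H(\varphi)=\sum_i\partial_iH\,\cL\varphi_i+\frac12\sum_{i,l}\partial_{il}H\,\Gamma(\varphi_i,\varphi_l)
+O\Big(n\max_e|\Delta_e\varphi|^3\sup|D^3H|\Big),
\end{equation}
where the supremum is over the jump segments.

For $\sigma\in[t_1,t_r]$ define the box
\[
B(\sigma)=\big\{\xi:\ |\xi_i|\le\max\{\sigma^i,\sqrt{\sigma/n}\}\text{ for all }i\big\},
\]
and let $RB(\sigma)$ be its dilate by a constant $R\ge1$.
Note that $t_1=1/n$ and $t_j^{\,j}=\sqrt{t_j/n}$.
For $\sigma\in[t_p,t_{p+1}]$, the maximum above is $\sigma^i$ when $i\le p$ and $\sqrt{\sigma/n}$ when $i>p$.
We put $k_j=m_j+\dots+m_r$.
For $s\in[t_{j-1},t_j]$ we then have
\begin{equation}\label{eq:telescope}
\frac{\Lambda(s)}{s}=\Big(\frac{t_j}{s}\Big)^{k_j/2}\prod_{i=j+1}^r\Big(\frac{t_i}{t_{i-1}}\Big)^{k_i/2}.
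\end{equation}

\subsection{Feedback Control and Analysis}
The next lemma provides a feedback that regulates the first $p$ blocks and ignores the others.
It is a perturbation of Korobov's construction~\cite{Korobov}.

\begin{lemma}\label{lem:feedback}
Assume (N) and let $1\le p\le r$.
There are constants $K,v_0>0$, a feedback $u_p(t,\xi_{\le p})$ with $|u_p|\le u_0$, and a $C^\infty$ function $V_p(t,\xi_{\le p})\ge0$, depending on $n$, such that
\begin{equation}\label{eq:V}
V_p\le C\|\xi\|_p,\qquad \|\xi\|_p\le C(V_p+t_p),\qquad |\Delta_eV_p|\le C\sqrt{t_p/n}.
\end{equation}
On the set $\{V_p\le v_0,\ |\xi_{>p}|\le n^{-1/2}\}$ the feedback is admissible and gives $\cL V_p\le\frac14$.
On the part of this set where $V_p\ge Kt_p$, it gives $\cL V_p\le-\frac12$.
\end{lemma}

\begin{proof}
Work in the first $p$ blocks.
Let $A_0(t)$ have the subdiagonal blocks $A_2,\dots,A_p$ and no others, and let $\mathsf G$ multiply block $i$ by $i$.
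At each fixed $t$ set
\[
Y(v)=e^{-vA_0}EE^\top e^{-vA_0^\top},\qquad Q=\int_0^1(1-v)Y(v)\,dv,\qquad W=\int_0^1Y(v)\,dv .
\]
We have $E^\top e^{-vA_0^\top}\eta=\sum_i\frac{(-v)^{i-1}}{(i-1)!}(A_i\cdots A_2)^\top\eta_i$.
Hence $Q$ and $W$ are uniformly positive definite by Lemma~\ref{lem:coords}(b).
Block $(i,l)$ of $Y(v)$ is homogeneous of degree $i+l-2$ in $v$.
This fact and an integration by parts give
\begin{equation}\label{eq:korobov}
\mathsf GQ+Q\mathsf G=W,\qquad A_0Q+QA_0^\top=EE^\top-W.
\end{equation}

Fix a small $\epsilon>0$.
For $\xi_{\le p}\ne0$ define $\Theta>0$ and $\eta$ by
\[
\eta=Q^{-1}\Theta^{-\mathsf G}\xi_{\le p},\qquad \eta^\top Q\eta=\epsilon^2 .
\]
By \eqref{eq:korobov}, the derivative of $\eta^\top Q\eta$ in $\Theta$ is $-\eta^\top W\eta/\Theta<0$.
So $\Theta$ exists, is unique, and is $C^\infty$ away from the origin.
Put $u_p=-\frac12E^\top\eta$, and set $\Theta=0$ and $u_p=0$ at the origin.
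Implicit differentiation gives $\nabla_{\xi_i}\Theta=2\Theta^{1-i}\eta_i/(\eta^\top W\eta)$.
With constants independent of $\epsilon$, we have
\[
|u_p|\le C\epsilon,\qquad |\xi_i|\le C\epsilon\Theta^i,\qquad
|\nabla_{\xi_i}\Theta|\le C\epsilon^{-1}\Theta^{1-i},\qquad|\partial_t\Theta|\le C\Theta .
\]
With constants depending on $\epsilon$, the function $\Theta$ is comparable to $\|\xi\|_p$, and homogeneity gives $|\nabla_{\xi_i}\nabla_{\xi_l}\Theta|\le C\Theta^{1-i-l}$.

The second identity in \eqref{eq:korobov} yields $(A_0\xi_{\le p}+Eu_p)\cdot\nabla\Theta=-1$.
Suppose that $t_p\le\Theta\le v_0$ and $|\xi_{>p}|\le n^{-1/2}$.
By Lemma~\ref{lem:coords}(b), the rest of the drift in block $i\le p$ is at most
$C(\epsilon\Theta^i+n^{-1/2}+\one\{i\le3\}\epsilon^2\Theta^2)$.
Since $n^{-1/2}t_p^{1-p}=t_p^{1/2}$, we obtain
\[
\partial_t\Theta+(f+Eu_p)\cdot\nabla\Theta\le-1+C\big(v_0+\epsilon^{-1}t_p^{1/2}+\epsilon\big)\le-\tfrac34 .
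\]
Here we have fixed $\epsilon$ and $v_0$ small, and small enough also that $|u_p|\le u_0$ and $|\xi|\le\delta_0$.

Let $\phi$ be $C^\infty$ and nondecreasing, with $\phi(v)\le v$, $\phi=0$ on $[0,\frac12]$, and $\phi(v)=v$ for $v\ge1$.
For $K\ge2$ set $V_p=Kt_p\,\phi(\Theta/(Kt_p))$.
Then $|\nabla V_p|\le C(Kt_p)^{1-p}$ and $|\nabla^2V_p|\le C(Kt_p)^{1-2p}$, with $C$ independent of $K$.
This gives \eqref{eq:V}.
The jump remainder in $\cL V_p$ is at most $Cn^{-1}(Kt_p)^{1-2p}=CK^{1-2p}$, which is at most $\frac14$ for large $K$.
The first-order part is nonpositive, and it is at most $-\frac34$ where $V_p\ge Kt_p$.
\end{proof}

\section{Examples}\label{sec:examples}
In each example we take an ideal trajectory satisfying (A1), and $b_n=n^d$.

\emph{Staged epidemics.}
Suppose that a newly infected individual passes through stages $1,\dots,d$ and then becomes susceptible again.
Stage $i$ is left at a smooth per-capita rate $\gamma_i(t)$ that is bounded away from zero, and only the infection rate is controlled.
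If the $\gamma_i$ are constant, an endemic state can serve as $x^*$, provided that the control range is wide enough to offset the variation of the contact rate.
Here $S_j$ is spanned by the first $j$ coordinate vectors, and (A2) and (N) hold with $m_j=1$.
For $\rho_n=1/(2n)$ we obtain the following.
\begin{center}
\begin{tabular}{lccl}
Model & $d$ & $\kappa$ & Optimal cost\\ \hline
SIS & 1 & $0$ & $J_n\to J$\\
SIRS & 2 & $1/3$ & $J_n\to J$\\
SEIRS & 3 & $11/15$ & $J_n\to J$\\
SEIRS with two infectious stages & 4 & $122/105$ & $J_n\asymp n^{17/105}$\\
SEIRS with three infectious stages & 5 & $506/315$ & $J_n\asymp n^{191/315}$
\end{tabular}
\end{center}
For $d=4$, a tolerance of $n\rho_n$ individuals restores the mean-field limit if and only if $n\rho_n/n^{17/105}\to\infty$.

\emph{Several groups.}
Consider interacting SIS groups of $n$ individuals each, with the infection and cure rates controlled in all but $k$ groups.
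Suppose that the matrix of contact rates from the controlled groups to the other groups has rank $k$, uniformly in time.
Then $r=2$, so (N) holds although the uncontrolled infection rates are nonlinear, and $\kappa=k/3$.
The same indices arise for $k$ interacting SIRS groups in which the infection rate of each group is controlled.
In both models the limit is valid for $k\le2$, there is a bounded positive gap for $k=3$, and $J_n\asymp n^{k/3-1}$ for $k\ge4$.
For $k\ge3$, a tolerance restores the limit if and only if
\[
n\rho_n\big/n^{(k-3)/(3k-6)}\to\infty .
\]

Our results leave three matters open.
We do not identify the constants in \eqref{eq:main}, nor prove that $J_n$ converges in case 2 of Theorem~\ref{thm:main}.
We do not determine the exact order when (N) fails.
Finally, we do not treat a single control that multiplies several rates at once.
Such a control can change the noise covariance in the indirectly controlled directions, and control of the covariance can affect recurrence~\cite{PPS}.

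\appendix
\section{Proof of the Lower Bound}\label{app:lower}
Of the block structure, this appendix uses only the boundedness of $u$, Lemma~\ref{lem:coords}(c) and \eqref{eq:drift}.
If (N) fails, merge blocks $3,\dots,r$ into a single block.
These three properties then hold with $r=3$, so the argument also proves the last assertion of Theorem~\ref{thm:order}.

Fix any policy, measure time from its start, and let $\nu_T(D)=\ex\int_0^T\one\{\xi(t)\in D\}\,dt$.
The main estimate compares the time spent in two nested boxes.

\begin{lemma}\label{lem:occupation}
Let $2\le j\le r$ and $R\ge1$, and suppose that $\xi(0)\notin3RB(t_j)$.
There is $C=C(R)$ such that, for all $T>0$ and $\sigma\in[t_{j-1},t_j]$,
\[
\nu_T\big(RB(\sigma)\big)\le C\,(\sigma/t_j)^{k_j/2}\,\bar\nu,\qquad
\bar\nu:=\nu_{T+t_j}\big(3RB(t_j)\big).
\]
\end{lemma}

\begin{proof}
Write $m=k_j$.
Rescale by $\hat\xi_i=\xi_i/t_j^{\min(i,j)}$, and put $y=\hat\xi_{\ge j}\in\Reals^m$ and $h=(nt_j)^{-1/2}$.
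Then $h\to0$.
On $3RB(t_j)$ the following hold for every action.
The drift of $\hat\xi$ is $O(1/t_j)$, by \eqref{eq:drift}.
Its jumps have size at most $C_1h$, with $C_1\ge1$, and total rate $O(n)=O(1/(t_jh^2))$.
The covariance of $y$ per unit time is $t_j^{-1}(I+O(t_j))$.

Choose a $C^\infty$ cutoff $\vartheta(t,\xi)\in[0,1]$ that equals $1$ on $[0,T]\times RB(t_j)$ and vanishes outside $[0,T+t_j)\times2RB(t_j)$.
We can choose it with bounded derivatives in the variables $t/t_j$ and $\hat\xi$.
Then $|\cL\vartheta|\le C/t_j$ and $|\Delta_e\vartheta|\le Ch$.
Set $\chi=\vartheta^{2m}$.

Let $\psi$ be a radial $C^\infty$ function on $\Reals^m$ with $\one\{|y|\le1\}\le\psi\le\one\{|y|\le2\}$.
The radial function $\Psi(y)=2^m\psi(2y)-\psi(y)$ has integral zero.
It is therefore the Laplacian of a radial $C^\infty$ function $\Phi$ supported in $\{|y|\le2\}$.
For $C_1h\le\epsilon\le1$ put $\Phi_\epsilon=\Phi(y/\epsilon)$.
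The product $\chi\Phi_\epsilon$ vanishes at the initial state and at time $T+t_j$, so Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\ex\int_0^{T+t_j}\big[\chi\,\cL\Phi_\epsilon+\Phi_\epsilon\,\cL\chi+\Gamma(\chi,\Phi_\epsilon)\big]\,dt=0 .
\end{equation}
All three terms vanish outside $3RB(t_j)\cap\{|y|\le3\epsilon\}$.
On this set, Taylor's formula gives
\begin{align*}
2t_j\epsilon^2\,\cL\Phi_\epsilon&=\Psi(y/\epsilon)+O(\epsilon+t_j+h/\epsilon),\\
t_j\epsilon^2\,\big|\Phi_\epsilon\cL\chi+\Gamma(\chi,\Phi_\epsilon)\big|
&\le C\epsilon^2(\vartheta+h)^{2m-2}+C\epsilon(\vartheta+h)^{2m-1}
\le C\sqrt\epsilon\,(\chi+\epsilon^m).
\end{align*}
For the last inequality, use $h\le\epsilon$ and consider separately the cases $\vartheta\ge\sqrt\epsilon$ and $\vartheta<\sqrt\epsilon$.

Define the averaged density
\[
D(\epsilon)=\epsilon^{-m}\,\ex\int_0^{T+t_j}\chi\,\psi(y/\epsilon)\,dt .
\]
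Multiplying \eqref{eq:dynkin} by $2t_j\epsilon^{2-m}$, we obtain
\[
D(\epsilon/2)\le D(\epsilon)+C\,\eta(\epsilon)\,\big(D(4\epsilon)+\bar\nu\big),\qquad
\eta(\epsilon)=\sqrt\epsilon+t_j+h/\epsilon .
\]
Let $D_i$ be $\bar\nu$ plus the supremum of $D(\epsilon)$ over dyadic $\epsilon\ge2^{-i}$.
Then $D_0\le2\bar\nu$, and $D_{i+1}\le(1+C\eta(2^{-i}))D_i$ as long as $2^{-i}\ge C_1h$.
The sum of $\eta(2^{-i})$ over this range is bounded, because $t_j\log n\to0$.
Hence $D(\epsilon)\le C\bar\nu$ for every dyadic $\epsilon\ge C_1h$.

On $[0,T]\times RB(\sigma)$ we have $\chi=1$ and $|y|\le C\sqrt{\sigma/t_j}$.
Also $\sqrt{\sigma/t_j}\ge h$.
The lemma follows by taking a dyadic $\epsilon$ comparable to $\sqrt{\sigma/t_j}$ that exceeds both this bound on $|y|$ and $C_1h$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:main}]
Let $\delta_n=\sqrt{t_r}+C\rho_n$, where $C$ is such that $|\xi|\le C|X_n-x^*|_\infty$.
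Let $\theta$ be the first time at which $|\xi|\le\delta_n$, so that $\theta\le\tau_n$.
Extend the given policy by the action $a^*$ after $\tau_n\wedge\zeta$.
Its cost is then at least $\min\{\int_0^{\tau_n}g\,dt,\ n^d\}$ on every path.
For any $T\ge0$ with $J+g_0T\le n^d$, this is at least
\begin{equation}\label{eq:split}
\min\Big\{\int_0^\theta g\,dt,\ J\Big\}+g_0\min\{\tau_n-\theta,\ T\},
\end{equation}
where $\tau_n-\theta=\infty$ if $\theta=\infty$.

\emph{The first term.}
By (A2), the linearization along $x^*$ is controllable on every time interval \cite[Theorem 1.18]{Coron}.
By the linear test \cite[Theorem 3.6]{Coron}, on any fixed interval every state sufficiently near $x^*$ can therefore be steered onto $x^*$.
Fix $\alpha>0$.
Follow $a^*$ up to the next multiple of $\alpha$, and then apply the linear test on an interval of length $\alpha$.
This shows that there is $\delta>0$ such that every state within $\delta$ of $x^*(t)$, with $t\le J/g_0$, can be steered onto $x^*$ in time $2\alpha$.

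If $\theta>J/g_0$, the first term of \eqref{eq:split} equals $J$.
Otherwise, consider the solution of \eqref{eq:ode} from $x_0$ with the realized actions.
By \eqref{eq:lln}, outside an event of probability $o(1)$ it is within $\delta$ of $x^*$ at time $\theta$, and its cost up to $\theta$ differs from that of the process by $o(1)$.
Hence $J\le\int_0^\theta g\,dt+2\alpha g_1+o(1)$.
Since $\alpha$ is arbitrary, the first term has expectation at least $J-o(1)$, uniformly over policies.

\emph{The second term.}
If $n\rho_n^2>t_r$, then $\Lambda_n=t_r=o(1)$ and we take $T=0$.
Otherwise put $s=\max\{t_1,n\rho_n^2\}$, so that $\Lambda(s)\asymp\Lambda_n$.
Condition on the history up to $\theta<\infty$, and measure time from $\theta$.
Since $|\xi(\theta)|\ge\sqrt{t_r}/2$, the process starts outside every fixed dilate of $B(t_r)$.
Repeated use of Lemma~\ref{lem:occupation}, together with \eqref{eq:telescope} and $\nu_T\le T$, gives for each fixed $R$
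\[
\nu_{T+s}\big(RB(s)\big)\le C\,(T+t_r)\,s/\Lambda_n .
\]
At time $\tau_n$ we have $|\xi|\le C\sqrt{s/n}$, and from then on $u=0$.
By the inequalities of Doob and Gronwall, there is a fixed $R$ such that $\xi$ stays in $RB(s)$ for the next $s$ time units with conditional probability at least $\frac12$.
Consequently
\[
\pr(\tau_n-\theta\le T\mid\text{history up to }\theta)\le\frac2s\,\nu_{T+s}\big(RB(s)\big)\le C_0\,\frac{T+t_r}{\Lambda_n}.
\]
Take $T=\Lambda_n/(4C_0)$, which is $o(n^d)$.
If $T<t_r$, then $\Lambda_n\le4C_0t_r=o(1)$ and the first term suffices.
Otherwise the last probability is at most $\frac12$, and the second term of \eqref{eq:split} has expectation at least $g_0\Lambda_n/(8C_0)$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
Assume (N).
Fix $s\in[t_1,t_r]$ and put $\rho=\sqrt{s/n}$.
No constant below depends on $s$.

An \emph{$(R,R')$-attempt at scale $\sigma$ with success probability $q$} is a policy with a stopping rule that has the following properties, from every time and every state with $\xi\in RB(\sigma)$.
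It keeps $\xi$ in $R'B(\sigma)$ up to and including its end.
Its expected duration is at most $R'\sigma$.
It declares success with probability at least $q$, and then $|\xi|\le R'\rho$.
We first construct an attempt at scale $s$, and then pass from each scale to the next.

\begin{lemma}\label{lem:base}
For every $R$ there is $R'$ for which an $(R,R')$-attempt at scale $s$ with success probability $2^{-r}$ exists.
\end{lemma}

\begin{proof}
Let $p$ be the largest index with $t_p\le s$.
Put $s_p=s$, and $s_i=t_{i+1}$ for $i<p$.
We perform stages $i=p,p-1,\dots,1$, where stage $i$ begins with
\begin{equation}\label{eq:stage}
\|\xi\|_i\le Cs_i,\qquad|\xi_{>i}|\le C\rho .
\end{equation}
This holds for $i=p$ by hypothesis.
In stage $i$ we apply $u_i$ until $V_i\le Kt_i$.
We stop with failure if, by then, $V_i\ge C's_i$ or $|\xi_{>i}|\ge C''\rho$.

Lemma~\ref{lem:feedback} applies, because $s_i\to0$ and $\rho=o(n^{-1/2})$.
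So $V_i+t/2$ is a supermartingale during the stage.
The expected duration is thus at most $Cs_i$, and for large $C'$ the first kind of failure has probability at most $\frac14$.

For $i<r$, the bound \eqref{eq:drift} and the martingale isometry show that, at the end of the stage,
\[
\ex|\xi_{>i}|\le C\rho+Cs_i\big((C's_i)^i+C''\rho\big)+C\sqrt{s_i/n}.
\]
Since $s_i\le t_{i+1}$ and $s_i\le s$, we have $s_i^{\,i+1}\le\sqrt{s_i/n}\le\rho$.
Also $C''s_i\le1$ for large $n$.
So the right side is at most a multiple of $\rho$ that does not depend on $C''$.
For large $C''$, the second kind of failure therefore has probability at most $\frac14$.

A successful stage ends with $\|\xi\|_i\le Ct_i$, and hence with $|\xi_i|\le Ct_i^{\,i}\le C\rho$.
This gives \eqref{eq:stage} for $i-1$, and after the last stage it gives $|\xi|\le C\rho$.
The stopping rules keep $\xi$ in a fixed dilate of $B(s)$.
\end{proof}

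\begin{lemma}\label{lem:step}
Let $2\le j\le r$.
For every $R$ there is $R_2$ with the following property.
For every $R_2'$ there are $R'$ and $C$ such that, for all $\sigma\in[t_{j-1},t_j]$, an $(R_2,R_2')$-attempt at scale $\sigma$ with success probability $q>0$ yields an $(R,R')$-attempt at scale $t_j$ with a success probability $q'$ satisfying
\begin{equation}\label{eq:recursion}
\frac{t_j}{q'}\le C\Big[\Big(\frac{t_j}{\sigma}\Big)^{k_j/2}\frac\sigma q+\one\{k_j\le2\}\,t_j\log n\Big].
\end{equation}
\end{lemma}

\begin{proof}
Put $p=j-1$, $m=k_j$, $V=V_p$ and $U=n|\xi_{>p}|^2$.
We apply the feedback $u_p$, which leaves the last $m$ coordinates to the noise.
For a constant $M\ge1$ define
\[
Z=\sqrt{U^2+M^2V^2},\qquad w=MV/Z\in[0,1].
\]
We shall compare $Z$ with a squared Bessel process of dimension $m$.

On $RB(t_j)$ we have $U,V\le R_1t_j$ for some $R_1=R_1(R)$.
Set $z_+=4MR_1t_j$ and $z_-=K_1\sigma$, so that initially $Z\le z_+/2$.
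We choose first $M$, then a constant $\lambda$, and then $K_1\ge1$.
In Steps 1 and 2, the constants implied by $O(\cdot)$ may depend on $R$ and $M$, but not on $\lambda$ or $K_1$.

\emph{Step 1: drift and variance of $Z$.}
Suppose that $z_-<Z<z_+$.
Then $|\xi|=O(t_j)$, and Lemma~\ref{lem:feedback} applies.
Put $\omega(v)=\sqrt{t_p/v}+t_j$ and $\omega=\omega(Z)$.
Since $Z\ge t_p\ge1/n$, the jumps of $U$, $V$ and $Z$ are $O(\sqrt{Z/n})$.
This is $O(Z/\sqrt{K_1})$, so for large $K_1$ the jumps of $(U,MV)$ have length at most $Z/2$.
The third-order terms in \eqref{eq:chain} are controlled by $n(Z/n)^{3/2}\le Z^2\omega$.
By Lemma~\ref{lem:coords}(c) and \eqref{eq:V},
\[
\Gamma(U,U)=4U+O(Z\omega),\qquad\Gamma(V,V)=O(t_p)=O(Z\omega),\qquad\Gamma(U,V)=O(Z\omega).
\]
Next, $\cL U=m+2n\,\xi_{>p}\cdot f_{>p}+O(t_j)$.
Using \eqref{eq:drift}, \eqref{eq:V} and $\sqrt{nt_j}=t_j^{-p}$, we get
\[
\cL U\le m+C\sqrt{Z/t_j}\,\Big(\frac{V+t_p}{t_j}\Big)^p+O(t_j)\le m+C_2\sqrt M\,w+O(\omega).
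\]
The second inequality uses $V=wZ/M\le4R_1wt_j$, and $C_2$ does not depend on $M$.
We also have
\[
Mw\,\cL V\le-Mw/2+O(\omega).
\]
This is Lemma~\ref{lem:feedback} if $V\ge Kt_p$, and otherwise it holds because $\cL V\le\frac14$ and $w=O(\omega)$.

Now $\partial_UZ=\sqrt{1-w^2}$, $\partial_VZ=Mw$ and $\partial_U^2Z=w^2/Z$.
All second derivatives of $Z$ are $O(Z^{-1})$, and all third derivatives are $O(Z^{-2})$.
Hence Taylor's formula and \eqref{eq:chain} give
\begin{align}
\cL Z&\le m+\big(C_2\sqrt M+2-M/2\big)w+O(\omega),\label{eq:LZ}\\
\Gamma(Z,Z)&=4Z(1-w^2)^{3/2}+O(Z\omega)\ \ge\ 4Z(1-2w)-O(Z\omega).\label{eq:GZ}
\end{align}
Fix $M$ so that $M/2\ge C_2\sqrt M+2m+4$.

\emph{Step 2: a supermartingale.}
For $z\ge z_-/2$ define
\[
H(z)=\int_{z_-/2}^zv^{-(m+\lambda t_j)/2}\exp\big(\lambda\sqrt{t_p/v}\big)\,dv .
\]
Then $H''(v)=-H'(v)(m+\lambda\omega(v))/(2v)$.
Given $\lambda$, we take $K_1$ and $n$ so large that $\lambda\omega(v)\le1$ for $v\ge z_-/2$.
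Then $|H'''|\le CH'(Z)/Z^2$ on $[Z/2,2Z]$, with $C$ depending only on $m$.
By \eqref{eq:chain}, \eqref{eq:LZ} and \eqref{eq:GZ},
\[
\frac{\cL H(Z)}{H'(Z)}=\cL Z-\frac{m+\lambda\omega}{4Z}\,\Gamma(Z,Z)+O(\omega)\le-\lambda\omega+O(\omega).
\]
Fix $\lambda$ so that the right side is nonpositive, and then fix $K_1$.
By optional stopping, from any state with $Z=z>z_-$,
\begin{equation}\label{eq:ruin}
\pr(Z\text{ reaches }[z_+,\infty)\text{ before }[0,z_-])\le H(z)/H(z_+).
\end{equation}
Because $t_j\log n\to0$, we have $H'(v)\asymp v^{-m/2}$ for $z_-/2\le v\le1$.

\emph{Step 3: the attempt.}
By \eqref{eq:V}, there is $R_2$ such that $\{Z\le z_-\}\subset R_2B(\sigma)$.
If $z_-\ge z_+/2$, the initial state lies in this set and $t_j\le C\sigma$.
The given attempt then has all the required properties.
So assume that $z_-<z_+/2$.

Apply $u_p$ until $Z\le z_-$ or $Z\ge z_+$.
In the second case, stop with failure.
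In the first case, run the given attempt at scale $\sigma$, which we call a \emph{trial}.
Stop with success if the trial succeeds, and otherwise repeat the procedure.
Throughout, $\xi$ stays in a fixed dilate of $B(t_j)$.

To bound the duration, let $y$ be one coordinate of $\xi_j/t_j^{\,j}$.
On this dilate, and under any action, $y$ is bounded, has drift $O(1/t_j)$, has variance $(1+o(1))/t_j$ per unit time, and has jumps of size $o(1)$.
So $\cL e^{\gamma y}\ge c/t_j$ for a large constant $\gamma$.
Dynkin's formula then bounds the expected duration by $Ct_j$.
The number of trials has finite mean, since each succeeds with conditional probability at least $q$.

By \eqref{eq:ruin}, a first trial takes place with probability at least
\[
\pi_1=1-\frac{H(z_+/2)}{H(z_+)}\ge\frac{c\,t_j^{1-m/2}}{H(z_+)} .
\]
A trial ends in $R_2'B(\sigma)$, where $Z\le C\sigma$.
By \eqref{eq:ruin} again, the conditional probability that a given trial fails and is the last one is at most $\pi_2=C\sigma^{1-m/2}/H(z_+)$.
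Condition on there being a first trial, and let $\bar N$ be the expected number of trials.
Success then has probability at least $q\bar N$, and failure has probability at most $\pi_2\bar N$.
We may therefore take $q'=\pi_1q/(q+\pi_2)$, which gives
\[
\frac{t_j}{q'}\le C\,t_j^{m/2}\Big(H(z_+)+\frac{\sigma^{1-m/2}}{q}\Big).
\]
Finally, $H(z_+)\le C\sigma^{1-m/2}$ if $m\ge3$, and $H(z_+)\le Ct_j^{1-m/2}\log n$ if $m\le2$.
This proves \eqref{eq:recursion}.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
\emph{An attempt that hits the target.}
Fix $R$ with $\{V_r\le Kt_r\}\subset RB(t_r)$.
Use Lemma~\ref{lem:step} to choose the starting dilates, from scale $t_r$ down to scale $s$.
Then build the attempts upward, beginning with Lemma~\ref{lem:base}.
A logarithmic term in \eqref{eq:recursion} arises only when $k_j\le2$, and the later steps multiply it by at most $Ct_r/t_j$.
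By \eqref{eq:telescope}, we obtain an attempt at scale $t_r$ whose success probability $q$ satisfies
\begin{equation}\label{eq:top}
t_r/q\le C\big(\Lambda(s)+t_r\log n\big).
\end{equation}
On success, $|X_n-x^*|_\infty\le C_*\sqrt{s/n}$, where $C_*\ge1$ does not depend on $s$.

Now take $s=\max\{t_1,\ C_*^{-2}\min\{n\rho_n^2,t_r\}\}$, so that $\Lambda(s)\asymp\Lambda_n$.
If $s>t_1$, success implies that the target has been hit.
If $s=t_1$, success at time $t$ leaves $X_n$ within $C/n$ of a lattice point nearest to $x^*(t+1/n)$.
By (A1), a sequence of boundedly many transitions leads to that point.
Under $a^*$, every transition near $x^*$ has a rate between $cn$ and $Cn$.
So exactly this sequence occurs during $[t,t+1/n]$ with probability at least $c$.
We append this step to the attempt, and stop with failure at the first deviation from the sequence or if it is incomplete at time $t+1/n$.
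In both cases success now implies that the target has been hit, and \eqref{eq:top} remains valid.

\emph{Returning after a failed attempt.}
From a state with $V_r\le v_0/2$, apply $u_r$ until $V_r\le Kt_r$ or $V_r\ge v_0$.
Call this a \emph{return}, and call the second outcome an \emph{escape}.
By Lemma~\ref{lem:feedback}, the expected duration of a return is at most twice the initial value of $V_r$.
Moreover $|\Delta_eV_r|\le Ct_r$ and $\Gamma(V_r,V_r)\le Ct_r$.
Hence $\exp(cV_r/t_r)$ is a supermartingale during a return, for a small $c>0$.
An escape therefore has probability at most $\exp(-cv_0/(2t_r))$.

\emph{The policy.}
Fix $\alpha>0$, and choose a control that steers \eqref{eq:ode} from $x_0$ onto $x^*$ at some time $T$ with cost at most $J+\alpha$.
Apply it to the process up to time $T$.
If then $V_r>v_0/2$, declare an escape.
Otherwise alternate returns and attempts until the target is hit or an escape occurs.

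By \eqref{eq:lln}, the first phase has expected cost at most $J+\alpha+o(1)$, and it ends in an escape with probability at most $2d\,e^{-c_\alpha n}$.
At its end $\ex V_r\to0$, so the first return has expected duration $o(1)$.
Every attempt ends with $V_r\le Ct_r$.
Thus an attempt and the return that follows it have conditional expected duration at most $Ct_r$.
The expected number of attempts is at most $1/q$.
By \eqref{eq:top}, the expected cost up to a hit or an escape is at most
\[
J+\alpha+C\Lambda_n+o(1),
\]
with $C$ independent of $\alpha$.
Since $1/q$ is bounded by a power of $n$, the total probability of an escape decays faster than every power of $n$.

It remains to bound the expected cost after an escape by a power of $n$.
Under the first alternative in (A3), we abandon the task.
Under the second, we wait for the next integer time and restart the policy, using a control that steers \eqref{eq:ode} from the current state onto $x^*$ in bounded time.
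Each such round has expected cost at most $C(1+\Lambda_n)$ and ends in an escape with probability at most $\frac12$.
In either case, escapes contribute $o(1)$ to the expected cost.
Hence $\limsup_n(J_n-C\Lambda_n)\le J+\alpha$, and we let $\alpha\to0$.
\end{proof}

\end{document}
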